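# On the basins of the non-isolated fixed points of the SUCPA map: one basin determines the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SUCPA calibration algorithm, a form of Sinkhorn's iteration, has a straight line of fixed points, and the initial condition decides which of them is reached. All of them give the same calibrated classifier, so this choice is usually discarded. We prove, for any number of classes, that it encodes the data. Given the class priors, an arbitrarily small piece of the basin of one fixed point determines the empirical distribution of the score vectors, and an explicit variational formula recovers the cross-entropy from the basin. Two basins have contact of order $n$ at a common fixed point exactly when the calibrated scores have the same moments up to degree $n$. Hence $N$ samples are determined at order $N$, and in general no earlier. We also prove that the limit point is an algebraic function of the initial condition, in exponential coordinates, only when all score vectors are equal. In every other two-class case, and for almost all data with more classes, it is differentially transcendental.

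## 1. Introduction

When a system of difference equations has a continuum of fixed points, a convergence theorem describes only part of its long-time behaviour. One also wants to know which fixed point each orbit selects. The answer partitions the phase space into basins, which play the role of the isochrons of a limit cycle [9].

### 1.1. Non-isolated fixed points and their basins

Hansen, Vera, Estienne, Ferrer and Piantanida [10] studied the map of the SUCPA algorithm [5], which adapts the scores of a classifier to known class priors. For two classes they proved that the fixed points form a line and that each orbit converges to a point $\beta^\ast(\beta^{[0]})$ of it. They also computed the direction of arrival, which depends only on the priors. The function $\beta^{[0]}\mapsto\beta^\ast(\beta^{[0]})$ itself was left undetermined.

In this work we ask what that function remembers about the classifier. With $K$ classes, the line of fixed points carries only $K-1$ numbers, whatever the size of the sample. We show that the position reached along the line determines every score vector and its frequency (Theorem 4.1). The proof reads the invariance of the basins as a Hamilton–Jacobi equation for the cross-entropy, and solves it (Theorem 4.2). We then find exactly how much is visible at each order of approximation (Theorem 4.3), and show that no closed formula should be expected for the limit (Theorem 5.1).

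### 1.2. SUCPA as a matrix scaling algorithm

One step of SUCPA is one row and one column normalization of the score matrix. The two conjectures of [10], on uniqueness of the line and on convergence for $K>2$, therefore follow from classical results of Sinkhorn [16] and Franklin and Lorenz [7]. We claim no novelty for them. Convergence rates have been studied in detail; see Knight [14], Qu, Galichon, Gao and Ugander [15] and He [11]. These rates concern quantities that do not see the position along the line.

The closest work on that position is by Berman [1], who proves convergence of the unnormalized potentials, and by Ghosal and Nutz [8]. The latter use the fact that the mean potential increases by a relative entropy at each step, which is the source of formula (4) below. To our knowledge, the inverse problem for the limit has not been considered.

Three tools are borrowed from elsewhere. Viewing the iteration as alternating arithmetic and harmonic means, as in [11], makes its limit a compound mean in the sense of Gauss [2]. Solving a Hamilton–Jacobi equation through the support functions of its sublevel sets is the metric method of Fathi and Siconolfi [6]. The transcendence proof follows Hölder's method for the Gamma function [12].

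The paper is organized as follows. Section 2 defines the landing function, and Section 3 gives its general properties. Section 4 solves the inverse problem, and Section 5 treats closed forms. Section 6 contains two exact examples, and Section 7 concludes.

## 2. The SUCPA-map and its landing function

Products, quotients, exponentials and logarithms of vectors are taken coordinatewise, and $\mathbf 1=[1,\dots,1]$.

**Definition 2.1.** A *data set* consists of a matrix $\mathbf P\in\mathbb R^{N\times K}$, $K\ge2$, with positive entries and rows $P_1,\dots,P_N$ of sum one, and positive integers $N_1,\dots,N_K$ of sum $N$. Its *priors* are $\pi_k=N_k/N$, and its *score distribution* is $\nu=\frac1N\sum_i\delta_{P_i}$. It is *informative* if the rows are not all equal.

We write $\mathbb E$ for the average over the rows. The *SUCPA-map* is

$$
f(\beta)=\beta+\log\frac{\pi}{q(\beta)},\qquad q_k(\beta)=\mathbb E\Big[\frac{P_{i,k}\,e^{\beta_k}}{P_i\cdot e^{\beta}}\Big]. \tag{1}
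$$

It depends only on $(\nu,\pi)$, and $f(\beta+c\mathbf 1)=f(\beta)+c\mathbf 1$. In the coordinates $z=e^\beta$ it is the homogeneous rational map

$$
F_k(z)=\pi_k\Big/\ \mathbb E\Big[\frac{P_{i,k}}{P_i\cdot z}\Big]. \tag{2}
$$

The *excess cross-entropy* is

$$
L(\beta)=\mathbb E\log(P_i\cdot e^\beta)-\pi\cdot\beta-\text{const},\qquad \min L=0. \tag{3}
$$

It is invariant under translation by $\mathbf 1$. On $\mathbb R^K/\mathbb R\mathbf 1$ it is proper and has positive definite Hessian. Since $\nabla L=q-\pi$, the fixed points of $f$ are the minimizers of $L$, and they form one line $\mathcal S$ parallel to $\mathbf 1$.

We use the following published result [7]. With $\operatorname{osc}x=\max_k x_k-\min_k x_k$, there is $\kappa<1$ such that
$$\operatorname{osc}(f(\beta)-f(\beta'))\le\kappa\operatorname{osc}(\beta-\beta')\quad\text{for all }\beta,\beta'.$$
Thus $q(f^t(\beta))\to\pi$ geometrically, and by (1) every orbit converges to a point of $\mathcal S$.

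**Definition 2.2.** The *landing function* is
$$\ell(\beta)=\pi\cdot\lim_{t\to\infty}f^t(\beta).$$
We put $\psi(\beta)=\ell(\beta)-\pi\cdot\beta$ and $\Lambda(z)=e^{\ell(\log z)}$. The *basin* of $\beta^\ast\in\mathcal S$ is the set of points whose orbit converges to $\beta^\ast$, that is, the level set $\{\ell=\ell(\beta^\ast)\}$.

Clearly $\ell\circ f=\ell$ and $\ell(\beta+c\mathbf 1)=\ell(\beta)+c$. So a basin meets each line parallel to $\mathbf 1$ exactly once, and it determines $\ell$ up to an additive constant.

For $\beta^\ast\in\mathcal S$, the *calibrated scores* are $p_i=P_ie^{\beta^\ast}/(P_i\cdot e^{\beta^\ast})$. They satisfy $\mathbb E p_i=\pi$. In the variable $x=\beta-\beta^\ast$, the map $f$ is the SUCPA-map of the rows $p_i$. We call this change of variable *centering*. After centering, $0\in\mathcal S$ and $\ell(0)=0$.

## 3. General properties of the landing function

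### 3.1. Regularity and concavity

Let $\mathrm{KL}(\pi\|r)=\sum_k\pi_k\log(\pi_k/r_k)$, and let $D=\operatorname{diag}(\pi)$. At points of $\mathcal S$ the Jacobian of $f$ is
$$J=D^{-1}\mathbb E[p_ip_i^{\top}],$$
and $\nabla^2L=D(I-J)$. The matrix $J$ is self-adjoint and positive semidefinite for $\langle x,y\rangle_\pi=x\cdot Dy$. Besides the eigenvalue $1$, with eigenvector $\mathbf 1$, it has eigenvalues $\mu_1,\dots,\mu_{K-1}\in[0,1)$.

**Lemma 3.1.** *We have*

$$
\psi(\beta)=\sum_{t\ge0}\mathrm{KL}\big(\pi\,\|\,q(f^t(\beta))\big). \tag{4}
$$

*In particular $\psi\ge0$, with equality exactly on $\mathcal S$. The function $\ell$ is real analytic, jointly in $\beta$ and $\mathbf P$.*

*Proof.* By (1), $\pi\cdot(f(\beta)-\beta)=\mathrm{KL}(\pi\|q(\beta))$. Summing along the orbit gives (4).

The map induced on $\mathbb R^K/\mathbb R\mathbf 1$ has a fixed point whose multipliers are the $\mu_j$. This point depends analytically on $\mathbf P$, by the implicit function theorem. In a suitable norm the map contracts a small complex ball around it, uniformly for complex matrices near $\mathbf P$. The function $\mathrm{KL}(\pi\|q)$ is holomorphic there and vanishes at the fixed point, so (4) converges uniformly on the ball. Every real orbit enters the ball after finitely many steps, which proves analyticity everywhere. ∎

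**Lemma 3.2.** *The functions $\Lambda(z)$ and $\Lambda^\vee(z)=1/\Lambda(1/z)$ are concave on the positive orthant.*

*Proof.* Weighted arithmetic and harmonic means are increasing and concave. By (2), $F_k(z)$ is a positive multiple of a harmonic mean of arithmetic means, and $1/F_k(1/z)$ is a positive combination of harmonic means. Hence the coordinates of $F^t(z)$ and of $1/F^t(1/z)$ are concave for every $t$. Finally $F^t(z)\to\Lambda(z)e^{\beta^\ast}$, where $\beta^\ast\in\mathcal S$ satisfies $\pi\cdot\beta^\ast=0$. ∎

### 3.2. The shape of a basin

**Lemma 3.3.** *After centering,*

$$
\pi\cdot x\le\ell(x)\le\log(\pi\cdot e^x), \tag{5}
$$

*and*

$$
\psi(x)=\tfrac12\langle x,Qx\rangle_\pi+O(|x|^3),\qquad Q=(I-J)(I+J)^{-1}. \tag{6}
$$

*Proof.* Lemma 3.1 gives the lower bound in (5) and $\nabla\ell(0)=\pi$. The concave function $\Lambda$ lies below its tangent plane at $\mathbf 1$, which gives the upper bound.

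Next,

$$
\psi(x)-\psi(f(x))=\mathrm{KL}(\pi\|q(x)), \tag{7}
$$

and $q(x)=\pi+D(I-J)x+O(|x|^2)$. So the quadratic part $\psi_2$ of $\psi$ satisfies $\psi_2(x)-\psi_2(Jx)=\frac12\|(I-J)x\|_\pi^2$. Iterating gives $\psi_2(x)=\frac12\sum_t\|(I-J)J^tx\|_\pi^2$. This is (6), because $(1-\mu)^2/(1-\mu^2)=(1-\mu)/(1+\mu)$. ∎

Thus the basin is tangent to $\pi^\perp$ at its fixed point. For $K=2$ this is the direction $[N_2,-N_1]$ found in [10]. The basin is never flat, and its curvature determines the Jacobian.

## 4. Recovering the data from one basin

### 4.1. Main results

A tilde marks the objects of a second data set with the same number of classes. The two sample sizes may differ.

#### 4.1.1. About the inverse problem

**Theorem 4.1.** *Suppose that two data sets have the same priors, and that a basin of the first and a basin of the second share a nonempty relatively open subset. Then $\nu=\tilde\nu$.*

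The reconstruction is explicit. Let $\Delta$ be the set of positive probability vectors, and define

$$
C(\beta)=\Big\{r\in\Delta:\ \ell\big(\beta+\log\tfrac{\pi}{r}\big)\le\ell(\beta)\Big\},\qquad
\sigma(\beta,v)=\sup_{r\in C(\beta)}(r-\pi)\cdot v .
$$

These objects depend only on $\pi$ and on one basin. So does $\mathcal S$, which is the set where $\ell(\beta)-\pi\cdot\beta$ is minimal.

**Theorem 4.2.** *For every $\beta\in\mathbb R^K$,*

$$
L(\beta)=\inf_\gamma\int_0^1\sigma(\gamma(s),\dot\gamma(s))\,ds, \tag{8}
$$

*where $\gamma$ ranges over the piecewise $C^1$ paths with $\gamma(0)\in\mathcal S$ and $\gamma(1)=\beta$.*

In other words, the excess cross-entropy is the distance from the line of fixed points in a degenerate Finsler metric determined by the basins.

#### 4.1.2. About the order of contact

Let two data sets have a common fixed point, and center both there. Their basins are parametrized by $x\mapsto x-\ell(x)\mathbf 1$ and $x\mapsto x-\tilde\ell(x)\mathbf 1$, with $x\in\mathbf 1^\perp$. We say they have *contact of order $n$* if $\ell(x)-\tilde\ell(x)=O(|x|^{n+1})$. Here the priors are not assumed equal.

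**Theorem 4.3.** *For each $n\ge1$, the two basins have contact of order $n$ if and only if the calibrated scores have the same moments of all degrees at most $n$.*

**Corollary 4.4.** *If both data sets have $N$ samples, contact of order $N$ implies that they coincide up to the order of the rows. For every choice of $K$ and $N_1,\dots,N_K$, contact of order $N-1$ does not.*

**Corollary 4.5.** *For almost every initial condition $\beta^{[0]}$, the single vector $\lim_tf^t(\beta^{[0]})$ determines $(\nu,\pi)$ among all data sets with rational entries, of all sizes.*

### 4.2. Proofs of the main results

*Proof of Theorem 4.2.* Since $\psi\ge0$, every $r\in C(\beta)$ satisfies $\mathrm{KL}(\pi\|r)\le\psi(\beta)$. Hence $C(\beta)$ is compact in $\Delta$, locally uniformly in $\beta$. Its graph is closed, so $\sigma$ is upper semicontinuous and the integrals in (8) are defined.

The set $C(\beta)$ contains $\pi$, so $0\le\sigma(\beta,v)\le2\|v\|_\infty$. It also contains $q(\beta)$, because $\ell\circ f=\ell$. Therefore $\sigma(\beta,v)\ge\nabla L(\beta)\cdot v$, and every integral in (8) is at least $L(\beta)$.

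For the opposite inequality, fix $\beta$, write $q=q(\beta)$, and put

$$
H(r)=\exp\Big(-\ell\big(\beta+\log\tfrac\pi r\big)\Big)=\Lambda^\vee\big(re^{-\beta}/\pi\big).
$$

This function is analytic and, by Lemma 3.2, concave. We have $H(q)=H(\pi)$ and $C(\beta)=\{r\in\Delta:H(r)\ge H(q)\}$. Also

$$
\nabla H(q)=H(q)X(\beta),\qquad X_k(\beta):=\frac{(\partial_k\ell)(f(\beta))}{q_k(\beta)}.
$$

By concavity, $X(\beta)\cdot(r-q)\ge0$ for all $r\in C(\beta)$. Consequently

$$
\sigma(\beta,-X(\beta))=X(\beta)\cdot(\pi-q)=-X(\beta)\cdot\nabla L(\beta)\ge0. \tag{9}
$$

The inequality is strict when $\beta\notin\mathcal S$. Otherwise $q\neq\pi$ and $X(\beta)\cdot(\pi-q)=0$. Then $H\le H(q)$ on the segment $[q,\pi]$ by the tangent inequality, and $H\ge H(q)$ there by concavity. So $H$ is constant on the segment and, by analyticity, on the whole chord of $\Delta$ containing it. This contradicts the compactness of $C(\beta)$.

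Now solve $\dot\gamma=X(\gamma)$ with $\gamma(0)=\beta$. The field $X$ is invariant under translation by $\mathbf 1$. By (9), $L$ is a proper strict Lyapunov function for it on $\mathbb R^K/\mathbb R\mathbf 1$. So the solution exists for all positive times, and its sup-norm distance $d(T)$ to $\mathcal S$ at time $T$ tends to zero.

Go from $\mathcal S$ to $\gamma(T)$ along a shortest segment, and then follow $\gamma$ backwards to $\beta$. The integral of $\sigma$ is invariant under increasing reparametrization. By (9), along this path it is at most $2d(T)+L(\beta)-L(\gamma(T))$. Let $T\to\infty$. ∎

*Proof of Theorem 4.1.* Let $U$ be the common piece. The function $\ell-\tilde\ell$ is constant on the open set $U+\mathbb R\mathbf 1$, hence everywhere by analyticity. Theorem 4.2 gives $L=\tilde L$. For small $h$, formula (3) gives

$$
L(\log(\mathbf 1+h))+\pi\cdot\log(\mathbf 1+h)=\text{const}+\sum_{m\ge1}\frac{(-1)^{m-1}}{m}\,\mathbb E(P_i\cdot h)^m. \tag{10}
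$$

So $\nu$ and $\tilde\nu$ have the same moments. Being finitely supported, they are equal. ∎

*Proof of Theorem 4.3.* We work in centered coordinates and use induction on $n$. For $n=1$, both conditions say that $\pi=\tilde\pi$. For $n=2$, formula (6) shows that contact means in addition $Q=\tilde Q$. Since $J=(I-Q)(I+Q)^{-1}$, this is equivalent to $J=\tilde J$, that is, to equality of the second moments.

Let $n\ge3$. Either condition at order $n$ implies, by induction, both conditions at order $n-1$, so assume those. Then $\pi$, $J$ and $Q$ are common to the two data sets, and

$$
L-\tilde L=A+O(|x|^{n+1}),\qquad \psi-\tilde\psi=B+O(|x|^{n+1}),
$$

with $A$ and $B$ homogeneous polynomials of degree $n$. By (10),

$$
A(x)=\frac{(-1)^{n-1}}{n}\Big(\mathbb E(p_i\cdot x)^n-\tilde{\mathbb E}(\tilde p_i\cdot x)^n\Big). \tag{11}
$$

We must show that $A=0$ if and only if $B=0$.

From $\nabla L=q-\pi$ and (1),

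$$
q-\tilde q=\nabla A+O(|x|^n),\qquad f-\tilde f=-D^{-1}\nabla A+O(|x|^n).
$$

On $\Delta$, the differential of $\mathrm{KL}(\pi\|r)$ is represented by the vector $\mathbf 1-\pi/r$. On the segment from $q(x)$ to $\tilde q(x)$ this vector equals $(I-J)x+O(|x|^2)$. Hence

$$
\mathrm{KL}(\pi\|q)-\mathrm{KL}(\pi\|\tilde q)=((I-J)x)\cdot\nabla A(x)+O(|x|^{n+1}).
$$

Similarly, $\nabla\tilde\psi=DQJx+O(|x|^2)$ on the segment from $f(x)$ to $\tilde f(x)$. Hence

$$
\psi(f(x))-\tilde\psi(\tilde f(x))=B(Jx)-(QJx)\cdot\nabla A(x)+O(|x|^{n+1}).
$$

Subtract the two copies of (7), and use $I-J-QJ=Q$. The terms of degree $n$ give

$$
B(x)-B(Jx)=(Qx)\cdot\nabla A(x). \tag{12}
$$

Both $A$ and $B$ are invariant under translation by $\mathbf 1$. They are therefore polynomials in the coordinates $\xi_1,\dots,\xi_{K-1}$ along eigenvectors for $\mu_1,\dots,\mu_{K-1}$. For the coefficients of $\xi^\alpha$, equation (12) reads

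$$
\Big(1-\prod_j\mu_j^{\alpha_j}\Big)B_\alpha=\Big(\sum_j\alpha_j\frac{1-\mu_j}{1+\mu_j}\Big)A_\alpha .
$$

Both factors in parentheses are positive, because $0\le\mu_j<1$. ∎

*Proof of Corollary 4.4.* By Newton's identities, the moments up to degree $N$ determine the polynomial $\prod_i(T-p_i\cdot h)\in\mathbb R[T,h]$. Unique factorization gives the $p_i$ up to order, and $P_i$ is the normalization of $p_ie^{-\beta^\ast}$.

For sharpness, take rows $\pi+t_i(e_1-e_2)$, where the $t_i$ are small, distinct and of sum zero. Let $\tilde t_i$ be the roots of $\prod_i(T-t_i)+\varepsilon$, with $\varepsilon\ne0$ small, and form the second data set from them in the same way. These roots are real, and their power sums agree with those of the $t_i$ up to degree $N-1\ge1$. Both data sets have $0$ as a fixed point. Theorem 4.3 gives contact of order $N-1$, although the rows differ. ∎

*Proof of Corollary 4.5.* Take two data sets with $(\nu,\pi)\ne(\tilde\nu,\tilde\pi)$. If they have no common fixed point, their limits never agree. Otherwise center both at one. The limits from $x$ are then $\ell(x)\mathbf 1$ and $\tilde\ell(x)\mathbf 1$. By Theorem 4.3 the analytic function $\ell-\tilde\ell$ is not identically zero, so it vanishes only on a null set. There are countably many pairs of rational data sets. ∎

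## 5. Closed forms and the case of two classes

### 5.1. Main results

An analytic function of one variable is *differentially transcendental* if no nonzero polynomial relation holds between the variable, the function and finitely many of its derivatives. This excludes all elementary and Liouvillian expressions.

**Theorem 5.1.**

1. *If the data are not informative, $\Lambda$ is linear.*
2. *If the data are informative, $\Lambda$ is not algebraic. Its restriction to a suitable line satisfies no nonzero linear differential equation with polynomial coefficients.*
3. *If $K=2$ and the data are informative, $w\mapsto\Lambda(1,w)$ is differentially transcendental.*
4. *For any $K$ and $N_1,\dots,N_K$, the function $w\mapsto\Lambda(1,\dots,1,w)$ is differentially transcendental for almost every $\mathbf P$.*

Part 3 concerns an equation $g=a\cdot(g\circ R)$ with $a$ and $R$ rational. Ishizaki [13] treats such equations when $R$ is linear. Di Vizio, Fernandes and Mishna [4] treat them when the multiplier of $R$ is zero or a root of unity, and also when the iterative logarithm of $R$ is differentially transcendental. Our multiplier lies in $(0,1)$, and we give a direct proof that needs no case distinction.

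If all rows equal $P_1$, the basins are the sets $\{P_1\cdot e^\beta=\text{const}\}$, whatever the priors. So the hypothesis on the priors cannot be dropped from Theorem 4.1. For two classes this is the only obstruction.

**Theorem 5.2.** *Let $K=2$. If a basin of an informative data set shares a nonempty relatively open subset with a basin of another data set, then $\pi=\tilde\pi$ and $\nu=\tilde\nu$.*

### 5.2. Auxiliary functions and their properties

Let $\mathcal P$ be the class of real rational functions that map the open upper half-plane into itself. We use the standard properties of this class [3]. Its members have only real, simple zeros and poles in $\mathbb C$. Their residues are negative, and their derivative is positive on the real line away from the poles.

The class is closed under positive linear combinations and weighted harmonic means. Residues of equal sign cannot cancel. So the poles of a positive combination are all the poles of its terms, and the zeros of a harmonic mean are all the zeros of its terms.

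Note also that $F$ is analytic and positive near each nonzero point of the closed orthant. The identity $\Lambda=\Lambda\circ F$ extends $\Lambda$ analytically to these points, with positive values.

**Lemma 5.3.** *Center informative data, and choose $k$ such that $p_{i,k}$ is not constant in $i$. Then $g(s)=\Lambda(\mathbf 1+se_k)$ continues meromorphically along an interval of the real axis on which it has infinitely many poles.*

*Proof.* Let $z^t(s)=F^t(\mathbf 1+se_k)$. The functions $p_i\cdot z^0=1+p_{i,k}s$ lie in $\mathcal P$. By (2) and induction, so do all coordinates $z^t_l$ with $t\ge1$. For fixed $t\ge1$ these coordinates have the same zeros, namely those of the functions $p_i\cdot z^{t-1}$.

The ratios $z_l^t/z_m^t$ are not all constant. Otherwise, differentiating at $s=0$ would give $J^tv=0$ for $v=e_k-\pi_k\mathbf 1$. Since $J$ is self-adjoint, $Jv=0$. But $\langle v,Jv\rangle_\pi=\mathbb E(p_{i,k}-\pi_k)^2>0$.

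Hence there is a largest real number $s_t$ at which one of these ratios has a zero or a pole. The ratios are positive for $s>-1$, hence on $(s_t,\infty)$.

Put $c_t=\pi\cdot z^t$ and $y^t=z^t/c_t$. The rational vector $y^t$ is positive on $(s_t,\infty)$ and satisfies $\pi\cdot y^t=1$. It is therefore regular on $[s_t,\infty)$, with nonzero values in the closed orthant. The formula

$$g(s)=c_t(s)\,\Lambda(y^t(s))$$

continues $g$ meromorphically along $[s_t,\infty)$, and its second factor is analytic and positive there.

The $z_l^t$ have the same simple zeros, so one of them must have a pole at $s_t$. Then $c_t$ has a pole at $s_t$, and so does $g$.

Finally, $z^{t+1}=c_tF(y^t)$, and $F(y^t)$ is finite and positive on $[s_t,\infty)$. Thus $s_{t+1}<s_t$, and the poles $s_1,s_2,\dots$ are distinct. ∎

For $K=2$, put

$$g(w)=\Lambda(1,w),\qquad a(w)=F_1(1,w),\qquad R(w)=\frac{F_2(1,w)}{F_1(1,w)}.$$

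By homogeneity,

$$
g(w)=a(w)\,g(R(w)),\qquad w\ge0. \tag{13}
$$

**Lemma 5.4.** *For informative two-class data there is $b<0$ such that $R$ has positive derivative on $(b,\infty)$ and tends to $-\infty$ as $w\downarrow b$. This interval contains a strictly increasing sequence $(w_t)_{t\in\mathbb Z}$ with $w_0=0$ and $R(w_t)=w_{t+1}$. Moreover,*

$$
a(w)=\pi_1+\pi_2\,w/R(w). \tag{14}
$$

*The only pole of $a$ in $(b,\infty)$ is a simple pole at $w_{-1}$, and $a>0$ on $(b,w_{-1})\cup[0,\infty)$.*

*Proof.* By (2), $\sum_k\pi_kz_k/F_k(z)=1$. Hence $F_2(1,w)=\pi_1R(w)+\pi_2w$, which gives (14). Also

$$F_2(1,w)=\pi_2\Big/\ \mathbb E\Big[\frac1{w+r_i}\Big],\qquad r_i=P_{i,1}/P_{i,2}.$$

This function lies in $\mathcal P$ and equals $\pi_2w+O(1)$ at infinity. It has a pole between any two consecutive distinct values $-r_i$, so it has at least one. Thus

$$R(w)=\text{const}-\sum_j\frac{c_j}{w-b_j},$$

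where the sum is nonempty and $c_j>0$.

Let $b$ be the largest pole of $R$. Since $R$ is finite and positive on $[0,\infty)$, we have $b<0$ and $R(0)>0$. On $(b,\infty)$ the function $R$ increases from $-\infty$, so $0$ has a strictly increasing two-sided orbit there. The statements about $a$ follow from (14). ∎

### 5.3. Proofs of the main results

*Proof of Theorem 5.1.* **Part 1.** If all rows equal $P_1$, then $F(z)=(P_1\cdot z)\,\pi/P_1$, which is already a fixed point.

**Part 2.** A solution of a linear equation with polynomial coefficients can be singular only at the zeros of the leading coefficient. Algebraic functions satisfy such equations, and an analytic algebraic function remains algebraic on every line in its domain. Apply Lemma 5.3.

**Part 3.** Suppose that $g$ satisfies an algebraic differential equation. Then so does $y=g'/g$. With $\eta=a'/a$, equation (13) gives $y\circ R=(y-\eta)/R'$. Differentiating,

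$$
y^{(j)}\circ R=\sum_{i\le j}M_{j,i}\,\big(y^{(i)}-\eta^{(i)}\big),\qquad M_{j,j}=(R')^{-j-1}.
$$

The triangular matrix $M(w)$ is rational, and it is regular and invertible at every $w_t$.

Fix $n$ such that $y,\dots,y^{(n)}$ are algebraically dependent over $\mathbb C(w)$. Order the monomials in $Y_0,\dots,Y_n$ by total degree, and then lexicographically with $Y_n>\dots>Y_0$. Among the nonzero relations $E\in\mathbb C(w)[Y]$, choose one whose leading monomial $Y^\alpha$ is smallest, and make its leading coefficient $1$. Its degree $d$ is at least one.

Put $E^\flat(w,Y)=E(R(w),M(w)Y)$ and $\boldsymbol\eta=(\eta,\dots,\eta^{(n)})$. The leading term of $E^\flat$ is $(R')^{-m}Y^\alpha$, where $m=\sum_j(j+1)\alpha_j$. The polynomial $E^\flat(w,Y-\boldsymbol\eta)$ is again a relation, with this same leading term. By minimality,

$$
E^\flat(w,Y-\boldsymbol\eta)=(R')^{-m}E(w,Y). \tag{15}
$$

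Call a point *regular* if no coefficient of $E$ has a pole there. For $t\ne-1$, the vector $\boldsymbol\eta$ has no pole at $w_t$, and $R'(w_t)\neq0$. So (15) shows that $w_t$ is regular if and only if $w_{t+1}$ is. Only finitely many points are not regular, and both $\{w_t:t\ge0\}$ and $\{w_t:t\le-1\}$ are infinite. Therefore every $w_t$ is regular. In particular, the coefficients of both $E$ and $E^\flat$ have no pole at $w_{-1}$.

Let $j$ be the largest index with $\alpha_j>0$. By the choice of the order, no monomial of degree $d$ in $E^\flat$ contains a variable $Y_i$ with $i>j$. Hence the coefficient of $Y^\alpha/Y_j$ on the left of (15) has the form

$$
\rho-\alpha_j(R')^{-m}\eta^{(j)}-\sum_{i<j}\rho_i\,\eta^{(i)},
$$

where $\rho$ and the $\rho_i$ have no pole at $w_{-1}$. At that point $\eta^{(i)}$ has a pole of order exactly $i+1$. So this coefficient has a pole at $w_{-1}$, whereas the right side of (15) has none. This is a contradiction.

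**Part 4.** Write $g_{\mathbf P}(w)=\Lambda(1,\dots,1,w)$. We first find one matrix for which it is differentially transcendental. Take an informative two-class matrix $\mathbf P'$ with counts $N-N_K$ and $N_K$, and set

$$P_{i,k}=P'_{i,1}\frac{\pi_k}{1-\pi_K}\quad(k<K),\qquad P_{i,K}=P'_{i,2}.$$

The plane $z_1=\dots=z_{K-1}$ is invariant, and $F$ restricts on it to the map of $\mathbf P'$. So part 3 applies to $g_{\mathbf P}$.

Now fix a finite set of monomials in $w,g_{\mathbf P},g'_{\mathbf P},\dots$. They are linearly dependent exactly when their Wronskian vanishes identically in $w$. By Lemma 3.1 this Wronskian is analytic in $(\mathbf P,w)$, and by the example it is not identically zero. The set of matrices is connected, so dependence occurs only on a null set. There are countably many finite sets of monomials. ∎

*Proof of Theorem 5.2.* As in the proof of Theorem 4.1, $\tilde g$ is a constant multiple of $g$. By parts 1 and 2 of Theorem 5.1, the second data set is informative too.

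The function $g$ is analytic and positive on $[0,\infty)$. By (13), Lemma 5.4 and induction on $t$, it continues meromorphically along $[w_{-t},\infty)$, with poles exactly at $w_{-1},\dots,w_{-t}$. Thus $w_{-t}$ is the $t$-th pole met when moving left from $0$, and $w_{-t}=\tilde w_{-t}$ for all $t\ge1$.

The rational functions $R$ and $\tilde R$ agree at these infinitely many points, so they are equal. Then (13) gives $a=\tilde a$. Since $w/R(w)$ is not constant, (14) gives $\pi=\tilde\pi$. Theorem 4.1 finishes the proof. ∎

## 6. Exact examples

In both examples $K=2$, $\pi=[\frac12,\frac12]$, and the rows are $[\frac{1+\theta_i}2,\frac{1-\theta_i}2]$ with $\mathbb E\theta_i=0$. The line of fixed points is always $\mathbb R\mathbf 1$, and the transverse eigenvalue is $\mu=\mathbb E\theta_i^2$.

### 6.1. Two samples

Take $\theta_i=\pm\sqrt\mu$ and write $z=m\,[1+\xi,1-\xi]$. Then (2) becomes

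$$(m,\xi)\longmapsto\Big(m\,\frac{1-\mu\xi^2}{1-\mu^2\xi^2},\ \mu\xi\Big),$$

and therefore

$$
\Lambda=m\prod_{t\ge0}\frac{1-\mu^{2t+1}\xi^2}{1-\mu^{2t+2}\xi^2}
=m\exp\Big(-\sum_{n\ge1}\frac{\mu^n}{1+\mu^n}\,\frac{\xi^{2n}}n\Big).
$$

For $\mu=0$ this is the arithmetic mean of $z_1$ and $z_2$. As $\mu\to1$ it tends to their geometric mean, so both bounds in (5) are sharp. For $0<\mu<1$, the poles at $\xi=\pm\mu^{-t}$, $t\ge1$, are visible in the product.

### 6.2. Four samples with the same local dynamics

Take

$$\theta=(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12),\qquad\tilde\theta=(\tfrac1{10},\tfrac7{10},-\tfrac1{10},-\tfrac7{10}).$$

Both have $\mu=\frac14$, so the two maps have the same fixed points and the same Jacobian at each of them. Their third moments vanish, and the fourth moment of $\tilde\theta$ is larger by $\frac{36}{625}$. Equations (11) and (12) give

$$
\ell([s,-s])-\tilde\ell([s,-s])=\frac{36}{625}\cdot\frac35\cdot\frac{256}{255}\,s^4+O(s^5).
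$$

The basins separate at order $4=N$, the latest order allowed by Corollary 4.4.

## 7. Conclusions

The coordinate along the line of fixed points has no effect on the calibrated classifier, yet its dependence on the initial condition determines the score distribution. Globally, one basin gives the cross-entropy through (8). Locally, each order of contact gives one more degree of moments through (12). The proofs of Theorems 4.1–4.3 use neither the equality of the row weights nor the rationality of the priors. They therefore apply to Sinkhorn's iteration for any positive matrix and any positive marginals. These are statements in exact arithmetic, and we make no claim about the numerical stability of the reconstruction.

Two points remain open for $K\ge3$. We proved differential transcendence for almost every matrix, while for an arbitrary informative matrix we proved only part 2 of Theorem 5.1. Also, our reconstruction needs either the priors or the fixed point of the basin. We do not know whether both can be dispensed with for informative data, as they can for two classes.
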